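# Nearly Optimal Incremental Subgradient Methods with Delays for Sums of Polyhedral Functions

Claude

*Autonomous unpublished manuscript*

We study the minimization of a sum of $m$ convex functions of $n$ variables, each the maximum of at most $p$ unknown affine functions. Such sums arise as Lagrangian duals of separable combinatorial problems. A coordinator may request the value and a subgradient of one component per unit of time, and each answer arrives after a delay $D$. The coordinator's own computation is not charged. We give a randomized method that reaches accuracy $\epsilon$ in time $n+(m+D)\sqrt n$, up to a power of $\log(mnp/\epsilon)$. We also show that every method needs time of order $n+(m+D)n^{1/2-o(1)}$ when $m$ and $D$ are polynomial in $n$, even for polynomial $p$ and $\epsilon=1/n$. For this class, the two bounds determine, within a factor $n^{o(1)}$, how much incremental evaluation can save and how much delay can be tolerated.

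## 1. Introduction

We consider the problem
$$\begin{array}{ll}\text{minimize}& f(x)=f_1(x)+\cdots+f_m(x)\\ \text{subject to}& x\in X,\end{array}\tag{1}$$
where $X\subset\Re^n$ is a known compact convex set and each $f_i:\Re^n\to\Re$ is the maximum of at most $p$ unknown affine functions, called its *pieces*. In Lagrangian relaxation, $x$ is the multiplier vector and the pieces of $f_i$ correspond to the feasible solutions of the $i$th subproblem. Solving that subproblem at $x$, which we refer to as a *call*, reveals one piece that is active at $x$.

Nedić, Bertsekas, and Borkar [12] proposed an architecture in which a coordinator updates $x$ while other processors answer calls, with delays of at most $D$. They proved convergence of an incremental subgradient iteration, and they expected both the incremental updates and the parallelism to speed up the solution. We ask how large these gains can be for the best method in this architecture.

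Suppose that one call may be issued per unit of time. The known high-accuracy benchmark is a cutting plane method [14], which takes time $(m+D)n$ up to logarithms. We reduce this to
$$n+(m+D)\sqrt n,\tag{2}$$
again up to logarithms, for all $m$, $n$, and $D$. When the parameters are polynomial in $n$, we show that no term of (2) can be improved by a power of $n$. In that range we obtain three conclusions:

1. Without delay, choosing components adaptively saves a factor of about $\min\{m,\sqrt n\}$ over calling them equally often.
2. Delays up to about $m+\sqrt n$ are free. Beyond that point, the time grows in proportion to the delay.
3. For $m=1$, about $n$ calls in about $\sqrt n$ parallel rounds suffice, and both numbers are nearly optimal.

The main restrictions are the following:

(a) The components are polyhedral. The bound contains a power of $\log p$, so it is of interest when $\log p$ is small relative to $n$.

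(b) We count calls and waiting time, but not the coordinator's arithmetic. The logarithmic factors are large and have not been optimized.

(c) The method is randomized and may call points outside $X$. Unlike the iteration of [12], it uses function values, knows which call each answer belongs to, and calls components with unequal frequencies.

Nemirovski [13] showed that about $n^{1/3}$ parallel rounds are needed to minimize polyhedral functions with few pieces; see also [1], [6]. Bubeck et al. [2] raised this to about $\sqrt n$ by adding a nonpolyhedral "wall" function. Our lower bound reaches the same exponent with polynomially many pieces.

Parallel methods based on smoothing [2], [5], [8] depend polynomially on $1/\epsilon$, as do the nonsmooth finite-sum bounds of [17]. Dong et al. [7] improve on cutting planes when each component involves few variables, but their bound is $mn$ for general components. Interior point methods attain about $\sqrt n$ iterations [11] when all constraints are explicitly given. We know of no published bound of the form (2) for unknown pieces.

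Our method combines several known ideas:

- The movement of the Steiner point of nested sets is controlled by their Gaussian width [3].
- We use space dilation [16], a radial rescaling of constraints [15], and the perturbed leader [10].
- Gaussian samples can be reused at nearby points [2], [5].
- Components are sampled with exponential weights [4] and at geometric rates [9].

The main new observation is that space can be dilated along any cut that passes near the Steiner point, at only a logarithmic cost in width. In the resulting metric, the Steiner point travels a total distance of about $n$. An iterate that moves a fraction $1/\sqrt n$ of the way toward it is therefore predictable in all but about $\sqrt n$ rounds, so calls can be issued in advance.

The lower bound follows the hidden-chain strategy of [13], with links owned by random components (compare [17], [18]). Its new ingredient is a recursive hashing that keeps errors from growing along the chain.

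Sections 2 and 3 state the upper and lower bounds. Their proofs occupy Sections 4 and 5, respectively.

## 2. Upper Bound Results

Let $f^*$ be the optimal value of (1). A point $x\in X$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$.

**Assumption 2.1:**

(a) The set $X$ is a known nonempty closed convex subset of the Euclidean unit ball.

(b) Each $f_i$ is the maximum of at most $p$ pieces, whose slopes have norm at most 1.

(c) A call $(i,x)$, with $x\in\Re^n$, returns a piece of $f_i$ that is active at $x$. Ties are broken by a fixed measurable rule.

A method issues at most one call at each time $t=1,2,\ldots$. The answer can be used from time $t+D$ onward, where $D\ge1$. A *batch* is a set of calls none of which depends on the answer to another. A batch of $k$ calls thus takes time at most $k+D$.

**Proposition 2.1:** Let Assumption 2.1 hold and let $\epsilon\in(0,1)$. There are an absolute constant $k$ and a randomized method that finds an $\epsilon$-optimal point with probability at least $2/3$, using
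$$O\big((n+m\sqrt n)\ln^k(2mnp/\epsilon)\big)\ \text{ calls in }\ O\big(\sqrt n\,\ln^k(2mnp/\epsilon)\big)\ \text{ batches.}$$
Its time is therefore $O\big((n+(m+D)\sqrt n)\ln^k(2mnp/\epsilon)\big)$.

The method waits for each batch to be completed. It does not need to know $D$, and the answers within a batch may arrive in any order.

## 3. Lower Bound Results

The next two results apply to every randomized method that finds a $(1/n)$-optimal point, with probability at least $2/3$, on all problems satisfying Assumption 2.1 with the stated parameters. The method need not work in batches. The first result is classical in substance [14], and we include it for completeness.

**Proposition 3.1:** Let $n\ge2$ and $p\ge n$. In the worst case, the method makes more than $n/20$ calls to $f_1$.

In particular, a method that calls all components equally often, such as a cyclic or nonincremental one, needs $\Omega(mn)$ calls.

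**Proposition 3.2:** Fix $c\ge1$. There is a function $L(n)=n^{1/2-o(1)}$ such that, for all large $n$, all $m,D\le n^c$, and all $p\ge n^{2c+8}$, the worst-case time of the method exceeds $L(n)(m+D)/12$.

The set $X$ used to prove Prop. 3.2 is a polytope that depends only on $n$ and $c$.

## 4. Proofs for the Upper Bound

We first solve a system of polyhedral inequalities while learning a metric (Lemmas 4.2 and 4.3). We use this to find a good metric for a sum (Lemma 4.4). In that metric, we reduce the primal and dual errors by a constant factor (Lemma 4.5).

Let $\Lambda=\lceil c_0\ln(2mnp/\epsilon)\rceil$. A quantity is *moderate* if it is at most $(mnp\Lambda/\epsilon)^k$ for an absolute constant $k$ independent of $c_0$. Only finitely many such bounds occur below. We take the absolute constant $c_0$ so large that each of them is at most $e^{\Lambda/100}$, and that $\Lambda$ exceeds any constant required. The symbol $\zeta$ denotes a quantity bounded by a moderate multiple of $2^{-\Lambda}$, possibly different at each occurrence.

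A procedure for $\bar m$ functions of $\nu$ variables is *fast* if it makes $\Lambda^{O(1)}(\nu+\bar m\sqrt\nu)$ calls in $\Lambda^{O(1)}\sqrt\nu$ batches. A procedure is abandoned if it exceeds its bound or becomes undefined.

The slope of a piece $\ell$ is denoted by $a$. For positive definite $C$, we write
$$|a|_C=\sqrt{a'Ca},\qquad \|z\|_C=\sqrt{z'C^{-1}z}.$$
For $\xi\sim N(0,C)$, let $\Gamma(\xi)$ be the maximum of $|a'\xi|/|a|_C$ over the nonzero slopes of all pieces under consideration. Since their number is moderate, the Gaussian tail bound gives
$$\Pr\{\Gamma>\Lambda\}\le\zeta,\qquad E\big[\Gamma\,1_{\{\Gamma>\Lambda\}}\big]\le\zeta.\tag{3}$$

**Lemma 4.1:**

(a) Let $g\sim N(0,I)$. Let $Y$ be a Lipschitz function of $g$, possibly depending also on an independent variable, with $EY^2$ moderate. Then $\|E\nabla_gY\|\le\Lambda E|Y|+\zeta$.

(b) In $\Re^\nu$, let $\|d\|\le\Lambda^{-2}$ and $(1-\tau)^2I\preceq Q\preceq I$, where $0\le2\tau\sqrt\nu\le\Lambda^{-2}$. If $Y\ge0$ is a moderately bounded function, then
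$$E_{N(d,Q)}Y\le1.01\,E_{N(0,I)}Y+\zeta.$$

(c) Let $Y_l\in[0,Y_{\max}]$ be an adapted sequence with conditional means $\bar Y_l$. With probability $1-\zeta$, simultaneously for all $N$, each of $\sum_{l\le N}Y_l$ and $\sum_{l\le N}\bar Y_l$ is at most $1.01$ times the other plus $\Lambda^2Y_{\max}$.

**Proof:** (a) For a unit vector $e$, integration by parts gives $e'E\nabla_gY=E[Y\,e'g]$. Split according to whether $|e'g|\le\Lambda$, and apply the Cauchy–Schwarz inequality to the tail.

(b) Let $\rho$ be the density of $N(d,Q)$ relative to $N(0,I)$. Let $1-e_k$ be the eigenvalues of $Q$, so that $0\le e_k\le2\tau$, and put $r=\Lambda^2$. Integration in an eigenbasis gives
$$E_{N(0,I)}\rho^r=\prod_k\frac{(1-e_k)^{(1-r)/2}}{\sqrt{1+(r-1)e_k}}\exp\frac{r(r-1)d_k^2}{2(1+(r-1)e_k)}\le\exp\frac{r^2(\sum_ke_k^2+\|d\|^2)}2\le3.$$
Hence $\{\rho>1.01\}$ has $N(d,Q)$-probability at most $3\cdot1.01^{1-r}\le\zeta$.

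(c) For every real $s$, the process $\exp\big(\sum_{l\le N}(sY_l-(e^s-1)\bar Y_l)/Y_{\max}\big)$ is a supermartingale. Apply the maximal inequality at level $e^\Lambda$, with $s=\pm1/200$. **Q.E.D.**

The next two lemmas concern a known compact convex set $Z\subset\Re^\nu$ and polyhedral functions $\phi_1,\ldots,\phi_{\bar m}$, accessed through calls. We assume that $\nu$, the total number of pieces, their slopes, and a bound $R_0$ on the norms of points of $Z$ are moderate. We also assume that
$$Z_0=\{z\in Z\mid\phi_i(z)\le0\ \text{for all } i\}$$
contains a ball of radius $r_0$, with $1/r_0$ moderate.

For a compact convex set $P$ with support function $h_P$, define its width and its Steiner point by
$$W(P,C)=Eh_P(\theta),\qquad v(P,C)=E\nabla h_P(\theta)\in P,\qquad\theta\sim N(0,C^{-1}).$$
We start from $P=Z$ and $C=R_0^2I$. An *update* with a nonconstant piece $\ell$ has two parts, and $v$ is recomputed after each:

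1. Replace $P$ by $P\cap\{\ell\le0\}$.
2. If now $\ell(v)+\Lambda|a|_C>0$, perform a *dilation*: replace $C^{-1}$ by $C^{-1}+aa'/(\Lambda|a|_C)^2$.

The *length* of the update is the total distance moved by $v$ in the norm $\|\cdot\|_C$. Its *deficit* is $(\ell(v)/|a|_C+\Lambda)_+$. Both use the matrix $C$ from before the update, and the deficit uses the point $v$ from before the update.

**Lemma 4.2:** Let $V=\Lambda^6\nu$. During any sequence of at most $V^2$ updates, $W(P,C)\le V$ and the matrices $C$ and $C^{-1}$ have moderate norms. The sum of the lengths and the sum of the deficits are each at most $V$.

**Proof:** We have $C\preceq R_0^2I$. Since $P\supset Z_0$, we also have $W\ge r_0\sqrt{2/\pi}\,\|C^{-1}\|^{1/2}$. Thus $C^{-1}$ is moderate as long as $W\le V$. Consider an update from such a state, in coordinates where $C=I$.

Let $\tilde P$, $\tilde W$, $\tilde v$ be the results of the first part. Lemma 4.1(a), applied to $h_P-h_{\tilde P}\ge0$, gives
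$$\|\tilde v-v\|\le\Lambda(W-\tilde W)+\zeta.\tag{4}$$

Suppose a dilation follows. Put $e=a/\|a\|$ and $u(z)=-\ell(z)/\|a\|=\beta-e'z$. Then $u\ge0$ on $\tilde P$ and $u(\tilde v)<\Lambda$. In particular, $u$ is moderate on $\tilde P$.

The new random direction can be written as $\theta=g+\gamma e/\Lambda$, with $g$ and $\gamma$ independent and standard normal. Let $z$ and $z^+$ be the maximizers over $\tilde P$ in the directions $g$ and $\theta$, and set
$$Y=h_{\tilde P}(\theta)-h_{\tilde P}(g)-\gamma\beta/\Lambda.$$
By the optimality of $z$ and $z^+$,
$$-\gamma u(z)/\Lambda\le Y\le-\gamma u(z^+)/\Lambda.$$
On $\{|e'\theta|\le\Lambda\}$, the density of $\theta$ is at most twice that of $g$. Since $Eu(z)=u(\tilde v)<\Lambda$, we get $Eu(z^+)\le2\Lambda+\zeta$, and so $E|Y|\le4\Lambda$. The dilation therefore raises $W$ by $EY\le4\Lambda$. It moves $v$ by $\|E\nabla_gY\|\le5\Lambda^2$.

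After $J\le\Lambda^3\nu$ dilations, we thus have $W\le\sqrt\nu+4\Lambda J\le5\Lambda^4\nu\le V$. Each dilation multiplies $\det C^{-1}$ by $1+\Lambda^{-2}$, while moderateness bounds the total factor by $e^{\nu\Lambda/100}$. Hence $J$ never reaches $\Lambda^3\nu$.

The decreases of $W$ consequently sum to at most $5\Lambda^4\nu$. By (4), the lengths sum to at most $11\Lambda^5\nu$. Finally, since $\ell(\tilde v)\le0$, a deficit is at most $\|\tilde v-v\|$, plus $\Lambda$ if a dilation occurs. The deficits therefore sum to at most $12\Lambda^5\nu$. **Q.E.D.**

**Lemma 4.3:** Let $\delta_*>0$, with $1/\delta_*$ moderate. With probability at least $1-2\Lambda^{-2}$, a fast procedure finds a point $w\in Z$ and a pair $(P,C)$ as in Lemma 4.2, with $Z_0\subset P\subset Z$, such that
$$\ell(w)+|a|_C/3\le\delta_*\qquad\text{for every piece }\ell.$$

**Proof:** We maintain $w\in Z$ and $\delta>0$ such that every piece, seen or unseen, satisfies
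$$S_\ell:=\delta-\ell(w)>|a|_C/3.\tag{5}$$
Every piece is nonpositive on $Z_0$, so (5) holds initially for any $w\in Z$ and a moderate $\delta$. Each *phase* halves $\delta$, and at most $\Lambda$ phases are needed. The pair $(P,C)$ is carried from one phase to the next.

*Rescaled constraints.* Within a phase, define
$$\psi_i(y)=\max\Big\{0,\ \max_{\ell\text{ a piece of }\phi_i}\frac{\ell(y)}{S_\ell}\Big\},\qquad F_i(x,C)=E_{N(x,C)}\psi_i.$$
Since $C$ only decreases, $\psi_i$ is 3-Lipschitz in the current norm $\|\cdot\|_C$. It vanishes on $Z_0$. By Jensen's inequality, decreasing $C$ does not increase $F_i$.

For $t>0$, we have $\psi_i(y)>t$ if and only if
$$\phi_i\Big(\frac{y+tw}{1+t}\Big)>\frac{t\delta}{1+t}.$$
In that case, the piece returned by this call satisfies $\ell(y)/S_\ell>t$.

A *probe* of $(i,y)$ performs $2\Lambda$ bisection steps on $t\in[0,2^\Lambda]$. It returns the final lower endpoint and, if that is positive, the piece that certified it. Such a piece is nonconstant. The error is at most $2^{-\Lambda}$ unless $\psi_i(y)>2^\Lambda$, so its mean is at most $\zeta$ under each Gaussian law used below.

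*The iteration.* Put $\tau=V^{-1/2}$ and $b=\lceil\Lambda^3\sqrt V\rceil$. A phase starts with $x=w$ and repeats the following round, in which $v$ and $C$ denote the values at the start of the round.

1. Set $\hat y=(1-\tau)x+\tau v$. For each $i$, let $\hat F_i$ be the average of $\Lambda^4$ probes at independent points drawn from $N(\hat y,C)$. Let $\pi$ be the probability vector with $\pi_i\propto\exp(\Lambda\hat F_i)$.
2. Probe $b$ independent pairs drawn from $\pi\times N(\hat y,C)$. Update with the pieces returned, in the order of drawing. Let $v_l,C_l$ be the values before the $l$th pair is processed, and let $\bar v=b^{-1}\sum_lv_l$.
3. If $\tau\|\bar v-v\|_C\le\Lambda^{-2}$, replace $x$ by $x^+=(1-\tau)x+\tau\bar v$ and call the round *serious*. Otherwise keep $x$ and call the round *null*.

After $\lceil\Lambda/\tau\rceil$ serious rounds, the phase ends and $(w,\delta)$ is replaced by $((w+x)/2,\delta/2)$.

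The updates of a null round have total length more than $1/(\Lambda^2\tau)$. By Lemma 4.2, all phases together contain at most $\Lambda^2\sqrt V$ null rounds and at most $3\Lambda^2\sqrt V$ rounds. In particular, the limit of $V^2$ updates is never reached. A round makes $2\Lambda(\bar m\Lambda^4+b)$ calls in $4\Lambda$ batches, so the procedure is fast.

*A serious round.* Let $C^+$ be the matrix at the end of the round. Take independent $\xi\sim N(0,C^+)$ and $\omega\sim N(0,C-C^+)$, and put
$$y=(1-\tau)(x+\xi+\omega)+\tau(\bar v+\xi).\tag{6}$$
Then $y\sim N(x^+,Q)$, where $Q=C^++(1-\tau)^2(C-C^+)$. We have $Q\succeq C^+$ and $(1-\tau)^2C\preceq Q\preceq C$. Let $G_i=F_i(x^+,Q)$, so that $G_i\ge F_i(x^+,C^+)$.

Let $d_l(i,y)$ be the deficit, at $(v_l,C_l)$, of the piece returned by a probe of $(i,y)$. Set it to zero if no piece is returned. It is moderately bounded, because the piece is nonpositive on $Z_0$. By (5), that piece satisfies
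$$\frac{\ell(\bar v+\xi)}{S_\ell}\le\frac3b\sum_ld_l(i,y)+3(\Gamma(\xi)-\Lambda)_+.$$
We evaluate $\ell/S_\ell$ at (6), take expectations, and use (3) and Lemma 4.1(b). This gives
$$G_i\le(1-\tau)F_i(x,C)+\frac{3.03\,\tau}b\sum_lE_{N(\hat y,C)}d_l(i,\cdot)+\zeta.\tag{7}$$

By the Lipschitz property,
$$|G_i-F_i(\hat y,C)|\le3(\Lambda^{-2}+\tau\sqrt\nu)\le1/\Lambda.$$
Apply Gaussian concentration to the exact values, and Markov's inequality to the probe errors. With probability $1-\zeta$, all estimates made while (5) holds then satisfy $|\hat F_i-F_i(\hat y,C)|\le1/\Lambda$. On this event, the probability vector $\tilde\pi_i\propto\exp(\Lambda G_i)$ satisfies $\tilde\pi_i\le e^4\pi_i$.

Let
$$U=\Lambda^{-1}\ln\sum_i\exp(\Lambda F_i(x,C)).$$
This is the maximum, over probability vectors $q$, of $\sum_iq_iF_i(x,C)$ plus $\Lambda^{-1}$ times the entropy of $q$. The entropy term is at most $1/100$. For the vector $(G_i)$, the maximum is attained at $\tilde\pi$. Averaging (7) with weights $\tilde\pi_i$ therefore gives
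$$U^+\le(1-\tau)U+\frac\tau{100}+\frac{170\,\tau}b\sum_l\bar d_l+\zeta,\qquad\bar d_l=\sum_i\pi_iE_{N(\hat y,C)}d_l(i,\cdot).\tag{8}$$
A null round does not increase $U$.

*The end of a phase.* The number $\bar d_l$ is the conditional mean of the deficit actually incurred by the $l$th pair. By Lemma 4.2 and Markov's inequality, these numbers sum to at most $\Lambda^2V$ over the entire run, with probability at least $1-\Lambda^{-2}$.

At the start of a phase, $U$ is moderate. By (8), the phase ends with
$$\max_iF_i(x,C)\le U\le1/100+170/\Lambda+\zeta\le1/4.$$
For every piece, with $\xi\sim N(0,C)$, it follows that
$$\ell(x)/2+|a|_C/\sqrt{2\pi}\le E(\ell(x)+a'\xi)_+\le S_\ell/4.$$
The new value of $S_\ell$ is
$$(S_\ell-\ell(x))/2\ge S_\ell/4+|a|_C/\sqrt{2\pi},$$
so (5) is preserved. **Q.E.D.**

The next two lemmas concern *nonnegative* polyhedral functions $h_0,\ldots,h_m$ on $\Re^n$, each with at most $p+1$ pieces and with moderate slopes. Let $H=\sum_ih_i$. We assume that $X$ has moderate radius and contains a ball whose inverse radius is moderate. We fix a minimizer $x^*$ of $H$ over $X$, and we assume that $H^*=H(x^*)\le1$.

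**Lemma 4.4:** Let $\Theta=\Lambda^6$ and $\bar W=\Lambda^{10}n$. With probability at least $1-4\Lambda^{-2}$, a fast procedure finds a point $w\in X$, a compact convex set $P$ with $x^*\in P\subset X$, a matrix $C$ with $C$ and $C^{-1}$ moderate, and numbers $\theta_i\ge1/(m+1)$, such that
$$W(P,C)\le\bar W,\qquad\sum_i\theta_i\le\Theta,\qquad\ell(w)+|a|_C\le\theta_i\ \text{ for every piece $\ell$ of }h_i.\tag{9}$$

**Proof:** Let $R=n\Lambda$. For each $k\ge0$ with $2^k\le m+1$, and each $r=1,\ldots,R$, form a set $I_{kr}$ by including each index independently with probability $2^{-k}$. With the maximum over the empty set equal to zero, define
$$\tilde H(x)=\frac1R\sum_{k,r}2^k\max_{i\in I_{kr}}h_i(x).$$
Since $E\tilde H(x^*)\le\Lambda$, we have $\tilde H(x^*)\le\Lambda^3$ with probability at least $1-\Lambda^{-2}$.

For fixed $x$, there is a $k$ such that the $2^k$th largest of the values $h_i(x)$ is at least $2^{-k}H(x)/\Lambda$. Each $I_{kr}$ contains one of the $2^k$ largest with probability at least $1-1/e$. By Hoeffding's inequality, $H(x)\le2\Lambda\tilde H(x)$ except with probability $e^{-R/30}$.

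Both functions have moderate Lipschitz constants. A union bound over a net of at most $e^{n\Lambda/100}$ points shows that, with probability $1-e^{-\Lambda/50}$,
$$H\le2\Lambda\tilde H+1\tag{10}$$
throughout a prescribed ball of moderate radius.

Now consider the following system in $(x,u)$, of dimension $\nu\le n\Lambda^2$:
$$h_i(x)\le u_{kr}\quad(i\in I_{kr}),\qquad u_{kr}\ge0,\qquad\frac1R\sum_{k,r}2^ku_{kr}\le\Lambda^3+1.$$
The inequalities involving $h_i$ form one polyhedral constraint, which is evaluated by one call. The remaining inequalities form one known constraint. Let $Z$ be the product of $X$ and the box $0\le u_{kr}\le R(\Lambda^3+1)$.

The system has a solution with $x=x^*$ and slack 1 in the last inequality. Increasing $u$ slightly, and moving $x$ slightly toward the center of the ball contained in $X$, gives the ball required by Lemma 4.3. We apply that lemma with $\delta_*=1/(2m+2)$, obtaining $\hat w$, $\hat P$, and $\hat C$.

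Draw $\Lambda$ independent points $\hat w+\xi/(3\Lambda)$, with $\xi\sim N(0,\hat C)$, and let $x_j$ be their $x$-parts. By (3), with probability $1-\zeta$ these points satisfy the system within $\delta_*$ and lie in a ball of moderate radius. Then $\tilde H(x_j)\le\Lambda^3+3$, and (10) gives $H(x_j)\le3\Lambda^4$. Hence the numbers
$$\theta_i=1/(m+1)+\max_jh_i(x_j)$$
sum to at most $\Theta$.

Let $w$ and $P$ be the projections of $\hat w$ and $\hat P$ on the $x$-coordinates, and let $C=\hat C_{xx}/(3\Lambda)^2$. Each $x_j$ has law $N(w,C)$, so a given piece satisfies $\ell(x_j)\ge\ell(w)+|a|_C$ with probability at least $0.15$. A union bound gives the last condition of (9), except with probability $e^{-\Lambda/10}$.

Finally, $\hat C^{-1}\succeq\mathrm{diag}(\hat C_{xx}^{-1},0)$. Jensen's inequality then gives $W(P,C)\le3\Lambda W(\hat P,\hat C)\le\bar W$. **Q.E.D.**

**Lemma 4.5:** Given the output of Lemma 4.4, a fast procedure finds, with probability $1-\zeta$, a point $\bar x\in X$ and affine functions $\bar\ell_0,\ldots,\bar\ell_m$ such that
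$$H(\bar x)\le H^*+\tfrac14,\qquad\sum_i\bar\ell_i(x^*)\ge H^*-\tfrac14.$$
Each $\bar\ell_i$ is a combination of pieces of $h_i$ with nonnegative weights of sum at most 1. In particular, $\bar\ell_i\le h_i$.

**Proof:** Choose coordinates in which $w=0$ and $C=I$. Put
$$\eta=\frac1{100\,\Theta},\qquad\sigma=\frac\eta{2\Lambda^2}\ge\Lambda^{-9},\qquad\lambda_k=1-\eta+\frac{k\eta}\Lambda\quad(0\le k\le\Lambda).$$
Let $\rho_k\propto2^{-k}$ be a probability vector on $0\le k<\Lambda$. With $\xi\sim N(0,I)$, define
$$F_0(x)=\sum_k\rho_kH(\lambda_kx),\qquad F(x)=\sum_k\rho_kEH(\lambda_kx+\sigma\xi).$$
Then $F\ge F_0$. By (3) and (9), $F(0)\le\Theta+1$.

*Two estimates.* Let $\ell$ be a piece of $h_i$, let $k<\Lambda$, and let $\Gamma(\xi)\le\Lambda$. Since $\sigma\Lambda\le1-\lambda_k\le\eta$, condition (9) gives
$$\ell(\lambda_kz+\sigma\xi)\le\ell(z)_++\eta\theta_i\qquad\text{for all } z.\tag{11}$$
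Suppose in addition that $\ell$ is active at $\lambda_ky+\sigma\xi$, so that it is nonnegative there. With $s=1-\lambda_k/\lambda_{k+1}\ge2\sigma\Lambda$, we get
$$0\le(1-s)h_i(\lambda_{k+1}y)+s(\theta_i-\|a\|)+\sigma\Lambda\|a\|.$$
Therefore
$$\|a\|\le M_{ik}(y)/\sigma,\qquad\text{where } M_{ik}(y)=\theta_i+h_i(\lambda_{k+1}y).\tag{12}$$
Because $\rho_k=2\rho_{k+1}$ and $\rho_{\Lambda-1}\le\zeta$, we also have
$$\sum_{i,k}\rho_kM_{ik}(y)\le2\Theta+2F_0(y),\qquad y\in X.\tag{13}$$

*The iteration.* Set
$$t_0=\lceil\Lambda^{10}\sqrt{\bar W}\rceil,\qquad T=t_0/\eta,\qquad b=\lceil\Lambda^{20}(m+\bar W)/t_0\rceil,\qquad\beta=\bar W/(bt_0)\le\Lambda^{-20}.$$
We keep a list of nonnegative convex losses $L_l$, initially empty. With $g\sim N(0,I)$, let
$$\Phi=E\max_{z\in P}\Big\{g'z-\beta\sum_lL_l(z)\Big\},$$
and let $v$ be the mean of the almost surely unique maximizer.

Start with $x_0=0$. After $t-1$ serious rounds, put $\tau=1/(t_0+t)$ and $\hat y=(1-\tau)x_{t-1}+\tau v$, and perform the following round.

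1. Call every $h_i$ at every $\lambda_k\hat y$. If $F_0(\hat y)>4\Theta$, let $G$ be the resulting subgradient of $F_0$ at $\hat y$. Intersect $P$ with $\{z\mid G'(z-\hat y)\le0\}$ and end the round as null.
2. Otherwise make $b$ independent trials. A trial selects $(i,k)$ with probability $\rho_kM_{ik}(\hat y)/(10\Theta)$, and selects nothing with the remaining probability. This is possible by (13).
3. A trial that selects $(i,k)$ has weight $\omega=10\Theta/M_{ik}(\hat y)$. It calls $h_i$ at $\lambda_k\hat y+\sigma\xi$, with a fresh $\xi$. If the returned piece $\ell$ obeys (12) with $y=\hat y$, its loss is $L(z)=\omega\ell(z)_+$. In all other cases the loss is zero.
4. Append the $b$ losses in order. Let $v_l$ be the value of $v$ before $L_l$ is appended, and let $\bar v$ be the average of these $b$ points. If $(1-\tau)x_{t-1}+\tau\bar v$ is within $\sigma/\Lambda^2$ of $\hat y$, take it as $x_t$ and call the round serious. Otherwise the round is null.

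We stop after $T$ serious rounds. The point $x^*$ remains in $P$, because $F_0(x^*)\le H^*+\eta\Theta<4\Theta$.

*The losses.* Suppose that a cut or a new loss lowers $\Phi$ by $\delta$. The maximum inside $\Phi$ decreases for every $g$, so by Lemma 4.1(a) the point $v$ moves by at most $\Lambda\delta+\zeta$.

For a new loss $L_l$, Jensen's inequality also gives $\delta\ge\beta L_l(v^+)$, where $v^+$ is the new value of $v$. Each loss is $\Lambda^{16}$-Lipschitz, so
$$\beta L_l(v_l)\le1.01\,\delta+\zeta.$$
At any time, let $A=\min_{z\in P}\sum_lL_l(z)$. Since $\Phi\ge-\beta A$, the decreases of $\Phi$ so far sum to at most $\bar W+\beta A$.

The weights and the values $L_l(x^*)$ are at most $10\Theta(m+1)$. The diameter of $P$ is at most $\sqrt{2\pi}\,\bar W$. Thus all weights, and all losses on $P$, are at most $bt_0/\Lambda^2$.

The conditional mean of $L_l(x^*)$ is at most $H^*$. The conditional mean of the weight that a trial assigns to any given index $i$ is 1. Let $\bar L_l$ be the conditional mean of $L_l(v_l)$. By Lemma 4.1(c), with probability $1-\zeta$ the following hold after every number $r$ of rounds:
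$$A\le1.01\,rbH^*+bt_0,\qquad\sum_l\bar L_l\le1.03A+3bt_0,\tag{14}$$
$$\text{the total weight assigned to each $i$ is at most } 1.01\,rb+bt_0.\tag{15}$$
We work on this event.

*Progress.* In a serious round,
$$\lambda_kx_t+\sigma\xi=(1-\tau)(\lambda_kx_{t-1}+\sigma\xi)+\tau(\lambda_k\bar v+\sigma\xi).$$
Evaluate the piece of $h_i$ returned at this point, and bound its last term by (11) and by $\ell(\bar v)_+\le b^{-1}\sum_l\ell(v_l)_+$. Lemma 4.1(b), with $Q=I$, lets us replace the law $N(\lambda_kx_t,\sigma^2I)$ of the called point by $N(\lambda_k\hat y,\sigma^2I)$. Under the latter law, (12) fails with probability at most $\zeta$. Summing over $i$ and $k$, we obtain
$$(t_0+t)F(x_t)\le(t_0+t-1)F(x_{t-1})+0.02+\frac{1.01}b\sum_{l\text{ in the round}}\bar L_l.$$
Summing over the serious rounds and using (14) gives
$$(t_0+t)F(x_t)\le t_0(\Theta+5)+0.02\,t+1.05A/b.\tag{16}$$

We show by induction on the rounds that $F(x_t)\le2\Theta$ and that fewer than $t_0$ rounds are null. The induction hypothesis gives $r\le t+t_0$. Hence (14) and (16) imply
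$$(t_0+t)F(x_t)\le t_0(\Theta+8)+t(1.07H^*+0.02),\tag{17}$$
which yields $F(x_t)\le2\Theta$. Also $A\le3bT$, so the total movement of $v$ is at most $\Lambda(\bar W+\beta A)+\zeta\le\Lambda^8\bar W$.

A round declared null in step 4 moves $v$ by at least $\sigma t_0/\Lambda^2$. In a round declared null in step 1, we have $F_0(x_{t-1})\le2\Theta<F_0(\hat y)/2$, and so
$$G'(v-\hat y)=(\tau^{-1}-1)\,G'(\hat y-x_{t-1})\ge t_0F_0(\hat y)/2.$$
By (12) with $\xi=0$, and by (13), $\|G\|\le3F_0(\hat y)/\sigma$. The cut thus moves $v$ by at least $\sigma t_0/6$.

Every null round therefore moves $v$ by at least $\Lambda^{-11}t_0$. There are at most $\Lambda^{19}\bar W/t_0<t_0$ of them, which completes the induction. The procedure has at most $2T$ rounds, each with two batches and at most $(m+1)(\Lambda+1)+b$ calls, so it is fast.

*The output.* Let $\bar x=(\sum_k\rho_k\lambda_k)x_T\in X$. By Jensen's inequality and (17),
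$$H^*\le H(\bar x)\le F(x_T)\le H^*+1/4.$$
By (16), we also have $1.05A/(bT)\ge H^*-0.04$.

Write the nonzero losses as $\omega_l(\ell_l)_+$. By the minimax theorem, there are $c_l\in[0,1]$ such that $\sum_lc_l\omega_l\ell_l\ge A$ on $P$. Let $\bar\ell_i$ be the part of this sum that comes from $h_i$, divided by $1.05\,bT$. By (15), its weights sum to at most 1. Moreover,
$$\sum_i\bar\ell_i(x^*)\ge(H^*-0.04)/1.05^2\ge H^*-1/4.$$
**Q.E.D.**

**Proof of Prop. 2.1:** Replace $X$ by its closed $\epsilon/(4m)$-neighborhood. It suffices to solve the new problem within $\epsilon/2$ and then project on the original set. Fix a minimizer $x^*$ of the new problem.

We maintain a point $x\in X$, a number $\Delta$, and affine functions $q_i$, each a convex combination of pieces of $f_i$, such that
$$f(x)-f(x^*)\le\Delta,\qquad\sum_i(f_i-q_i)(x^*)\le\Delta.\tag{18}$$
One call to each component at any point of $X$ achieves this with $\Delta=8m$.

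Given (18) with $\Delta>\epsilon/2$, compute $f(x)$ and define
$$h_0=\frac{\big(\sum_iq_i-f(x)+2\Delta\big)_+}{2\Delta},\qquad h_i=\frac{f_i-q_i}{2\Delta}\quad(i=1,\ldots,m).$$
These functions are nonnegative, and $H\ge(f-f(x)+2\Delta)/(2\Delta)$. By (18), equality holds at $x^*$. Thus $x^*$ minimizes $H$ over $X$, and $H^*\le1$.

Apply Lemmas 4.4 and 4.5. The point $\bar x$ and the functions $q_i+2\Delta\bar\ell_i$ satisfy (18) with $\Delta/2$ in place of $\Delta$. Each new function is again a convex combination of pieces of $f_i$. At most $\Lambda$ repetitions are needed, and each fails with probability at most $5\Lambda^{-2}$. **Q.E.D.**

## 5. Proofs for the Lower Bounds

Both proofs use a random problem. By fixing the method's random choices, we may assume that it is deterministic.

**Proof of Prop. 3.1:** Let $X=[-1/\sqrt n,1/\sqrt n]^n$. Let $f_1(x)=\max_k\sigma_kx_k$, with independent uniform signs $\sigma_k$, and let the other components vanish. A $(1/n)$-optimal point determines all the signs.

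A call to $f_1$ can be answered by scanning the coordinates in decreasing order of $|x_k|$, stopping at the first with $\sigma_kx_k\ge0$ or when all have been scanned. On average, this exposes at most two new signs. After $n/20$ calls, all signs are exposed with probability at most $1/10$. The success probability is therefore at most $1/10+1/2<2/3$. **Q.E.D.**

For Prop. 3.2, let $K=\lceil(c+3)\log_2n\rceil$ and $h=\lceil\sqrt{\log_2n}\rceil$. Let $B$ be the largest power of 2 such that
$$B^{2h+2}(2K)^{2h+8}\le n.\tag{19}$$
Then $L=B^h=n^{1/2-o(1)}$. Let $q$ be the smallest power of 2 that is at least $B(2K)^{h+2}$.

A *label* is an element of $\{0,1\}^K$. For a label $y$ and an element $\alpha$ of the field $\mathbb F_B$ or $\mathbb F_q$, write $y[\alpha]=\sum_ky_k\alpha^{k-1}$. Two distinct labels agree at no more than $K$ elements of either field. A *sequence* is a list $u=(u_0,\ldots,u_L)$ of labels with $u_0=0$.

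*The tree.* We form a tree of height $h$ whose root carries the interval $[0,L]$. A node with interval $[j,j+B^r]$, $r\ge1$, has a child for each $(\alpha,\beta)\in\mathbb F_B^2$. Numbering the elements of $\mathbb F_B$ from $0$ to $B-1$, we give this child the interval
$$[j+\alpha B^{r-1},\ j+(\alpha+1)B^{r-1}].$$
Every sequence *visits* the root. If $u$ visits an internal node whose interval starts at $j$, it also visits the children $(\alpha,u_j[\alpha])$, $\alpha\in\mathbb F_B$. Thus $u$ visits exactly one leaf for each interval $[j-1,j]$.

*The constraint set.* Each leaf has a *block* of $K+1$ coordinates for every
$$(\alpha,\beta,k,e)\in\mathbb F_q^2\times\{1,\ldots,K\}\times\{0,1\}.$$
By (19), at most $n$ coordinates are used. We set any others to zero.

For a sequence $u$, define a vector $x(u)$ as follows. In a leaf with interval $[j-1,j]$, the block $(\alpha,\beta,k,e)$ equals $(1,u_{j-1})$ if $u$ visits the leaf, $u_{j-1}[\alpha]=\beta$, and the $k$th bit of $u_j$ is $e$. Otherwise the block is zero. Let $X$ be the convex hull of the vectors $x(u)/\sqrt n$.

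*The components.* For each label $y$, let $\ell_y$ be the linear form on $\Re^{K+1}$ such that, for every label $z$,
$$\ell_y(1,z)=1-2\,\mathrm{dist}(y,z),$$
where dist is Hamming distance. Its norm is at most $5K$. The *public pieces* are zero and, for every block and every pair $y\ne z$, the form $(\ell_y+\ell_z)/2$ applied to that block.

Choose a uniformly random sequence $s$ and independent uniform indices $i_1,\ldots,i_L\in\{1,\ldots,m\}$. Consider the leaf with interval $[j-1,j]$ that $s$ visits. The *hidden pieces of step $j$* are the form $\ell_{s_{j-1}}$ applied to each of its blocks
$$\big(\alpha,\ s_{j-1}[\alpha],\ k,\ 1-(s_j)_k\big),\qquad\alpha\in\mathbb F_q,\quad1\le k\le K.$$
They depend only on $s_0,\ldots,s_j$.

Let $f_i$ be $1/(5K)$ times the maximum of the public pieces and the hidden pieces of all steps with $i_j=i$. Ties are broken in a fixed order, with public pieces first. Assumption 2.1 holds with $p=n^{2c+8}$ for large $n$.

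At $x(s)$, the hidden pieces vanish. The public pieces are nonpositive there, because on a nonzero block only one form $\ell_y$ has value 1 and all others have value at most $-1$. Hence $f^*=0$.

**Lemma 5.1:** Let $x=E\,x(u)/\sqrt n$ for some probability distribution on sequences $u$. If $f(x)\le1/n$, then this distribution gives probability more than $1/2$ to $s$.

**Proof:** Every hidden piece is at most $\delta=5K/\sqrt n$ at $Ex(u)$. For a node $N$ visited by $s$, with interval $[j,j']$, define
$$\begin{aligned}\mathrm{wrong}(N)&=\Pr\{u\text{ visits }N,\ u_j\ne s_j\},\\ \mathrm{lost}(N)&=\Pr\{u\text{ visits }N,\ u_j=s_j,\ u_t\ne s_t\text{ for some }t\in(j,j']\}.\end{aligned}$$
We claim that, at height $r$,
$$\mathrm{lost}(N)\le g_r\,\mathrm{wrong}(N)+(2B)^rK\delta,\qquad g_r=(2K)^r\,2K^3/q.\tag{20}$$

For a leaf with interval $[j,j+1]$, the hidden piece indexed by $(\alpha,k)$ gives
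$$\begin{aligned}&\Pr\{u\text{ visits }N,\ u_j=s_j,\ (u_{j+1})_k\ne(s_{j+1})_k\}\\&\qquad\le2K\Pr\{u\text{ visits }N,\ u_j\ne s_j,\ u_j[\alpha]=s_j[\alpha]\}+\delta.\end{aligned}$$
Averaging over $\alpha$ and summing over $k$ proves (20) for $r=0$.

For $r\ge1$, let $N_\alpha$ be the $B$ children visited by $s$. A sequence counted in $\mathrm{lost}(N)$ visits all of them, and it is lost in the child where it first deviates from $s$. Hence
$$\mathrm{lost}(N)\le\sum_\alpha\mathrm{lost}(N_\alpha).$$
A sequence counted in $\mathrm{wrong}(N_\alpha)$ is counted in either $\mathrm{lost}(N)$ or $\mathrm{wrong}(N)$. In the second case, it visits at most $K$ of the children $N_\alpha$. Hence
$$\sum_\alpha\mathrm{wrong}(N_\alpha)\le B\,\mathrm{lost}(N)+K\,\mathrm{wrong}(N).$$
Since $Bg_{r-1}\le1/2$, these two inequalities and the induction hypothesis give (20).

At the root, $\mathrm{wrong}=0$. By (19) and (20),
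$$\Pr\{u\ne s\}\le5K^2(2B)^h/\sqrt n\le5/16.$$
**Q.E.D.**

**Proof of Prop. 3.2:** Suppose that the method produces its output by time $T\le L(m+D)/12$. We compare its run with an ideal run, which is divided into stages.

Stage 1 begins at time 1. Calls issued during stage $j$ are answered as though the hidden pieces of the steps after $j$ were absent. If component $i_j$ is first called during stage $j$ at time $t$, then stage $j+1$ begins at time $t+D$. Until stage $j+1$ begins, the method has received no answer involving step $j$ or a later step. Its ideal run up to that time is therefore independent of $s_j$.

Say that a called point *tries* the label $y$ if, on some block, $\ell_y$ exceeds every public piece. A point tries at most one label per block, since the average of two such forms is public. It thus tries at most $n$ labels.

The two runs coincide unless, for some $j\ge1$, an ideal call issued before stage $j+1$ tries $s_j$. By the independence just noted, this has probability at most $TnL2^{-K}\le1/n$.

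Now condition on $s$ and on $i_1,\ldots,i_{j-1}$. Until $i_j$ is called, the calls of stage $j$ follow a fixed list, while $i_j$ remains uniform. With probability at least $1/2$, the stage therefore lasts at least
$$\max\{m/2,D\}\ge(m+D)/3.$$
By the Azuma–Hoeffding inequality, stage $L+1$ begins by time $T$ with probability at most $e^{-L/8}$.

If that stage has not begun, the ideal output is independent of $s_L$. Fix, for each point of $X$, one representation as a mixture of the vectors $x(u)/\sqrt n$. By Lemma 5.1, a given output can be $(1/n)$-optimal for at most one value of $s_L$. The success probability is thus at most
$$1/n+e^{-L/8}+2^{-K},$$
which is less than $2/3$ for large $n$. **Q.E.D.**
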